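# Limits of consistency for contrastive embeddings of spherical latents

Claude

*Autonomous unpublished manuscript*

**Contrastive embeddings are used to compare recordings across animals, on the expectation that separately trained models agree up to a linear map. The guarantees behind this expectation assume that the model can represent the positive-pair distribution exactly. Here we prove lower bounds on what survives without that assumption. We study the population InfoNCE loss of CEBRA with a unit-norm encoder and a fixed temperature, for uniform latents on the $d$-sphere whose steps are von Mises–Fisher with large concentration $\kappa$. If the embedding dimension satisfies $1\ll E\ll\kappa^{d/(d+2)}$, two models can both be within $o(\kappa^{-d/(d+2)})$ of the optimal loss while their linear $R^2$ tends to zero. This range is tight: above a constant multiple of $\kappa^{d/(d+2)}$, any two such models have $R^2$ tending to one. For $d\ge2$ and fixed $E\ge3$, better optimization does not help. Every procedure that minimizes the loss separately for each animal has expected $R^2\le C/E+o(1)$ on some pair of animals with identical data distributions. Joint training with the latent as a shared label restores consistency across animals.**

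An embedding of neural activity is useful for comparing animals only if it is reproducible. Schneider, Lee and Mathis [1] made this the design goal of CEBRA. They measure consistency by the $R^2$ of a linear regression between two embeddings. Building on Roeder et al. [2] and Zimmermann et al. [3], they prove that optimal models are linearly related, and that they recover spherical latents with von Mises–Fisher (vMF) steps.

These proofs need the two models to represent the same conditional distribution, which holds when both reach the unconstrained minimum of the loss. With unit-norm features and temperature $\tau$, that minimum is out of reach once the concentration $\kappa$ exceeds $1/\tau$. This is a natural regime for slowly moving latents: several experiments in [1] use $\tau=1$ and short time offsets. The Methods of [1] describe consistency more broadly, as holding for converged models on any sufficiently diverse dataset. We ask how far the theorems can be extended in that direction.

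The closest negative result is due to Nielsen et al. [4]. They permute class clusters and let the logit scale diverge, obtaining dissimilar models with nearly optimal loss. Saunshi et al. [5] relabel inputs whose augmentations are disjoint, and Zaliaduonis et al. [6] study the sampling conditions needed for recovery on the sphere. To our knowledge, no earlier result gives the embedding dimension needed for consistency as a function of the step size. Our examples have bounded logits and a positive-pair density of full support, and their data follow the model used for the positive results in [1, 3].

## Results

### Consistency has a threshold in the embedding dimension

Fix the latent dimension $d\ge1$ and the temperature $\tau$, let $\kappa$ be large, and put $\varepsilon=\kappa^{-d/(d+2)}$. We call a model *$\eta$-optimal* if its loss is within $\eta\varepsilon$ of the infimum at its embedding dimension $E$.

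For every $\delta>0$ there are constants $E_0$ and $c_0>0$ such that

$$E_0\le E\le c_0\,\kappa^{d/(d+2)}\quad\Longrightarrow\quad\text{some two $\delta$-optimal models have }R^2\le\delta$$

(Proposition 4). One of the two can be any sufficiently well optimized model. In the other direction, for $0\le\eta\le1$,

$$E\ge C\,\kappa^{d/(d+2)}\quad\Longrightarrow\quad\text{any two $\eta$-optimal models have }R^2\ge1-C\sqrt\eta$$

(Proposition 5). For a ring, the topology reported for hippocampal data in [1], the threshold has order $\kappa^{1/3}$, although the latent fits in a plane.

### Separate training cannot align animals

At smaller dimensions, the failure does not depend on an optimization error. Let $d\ge2$ and $E\ge3$. Take any procedure that sees one animal at a time and returns an $\eta$-optimal model, for a fixed $\eta\ge0$. There are two animals with identical data distributions on which its expected consistency is at most

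$$\frac CE+C\left(\frac{E}{\kappa^{(d-1)/(d+2)}}\right)^{1/10}\tag{1}$$

(Proposition 6 and Corollary 1). Every $\eta$-optimal model also has a partner with *exactly the same loss* for which $R^2$ obeys (1). For $d\ge3$, the exponent $(d-1)/(d+2)$ cannot be increased in a bound valid for every fixed $\eta$ (Proposition 8).

For a ring and fixed $E\ge3$ we prove a weaker ceiling as $\kappa\to\infty$ (Proposition 7). It equals $3\pi^2/32\approx0.925$ at $E=3$ and approaches $\pi/4$ for large $E$.

### Joint training restores consistency

Suppose two animals are trained together, with the latent as a shared behavioral label. For every $E\ge3$ and fixed $\eta$, all $\eta$-optimal solutions have $R^2\ge1-C\varepsilon$ between the animals (Proposition 9). Together with (1), this separates the multi-session mode of CEBRA from separate training.

## Discussion

When positive pairs are very close, a model can vary rapidly with the latent at little cost. It uses this freedom to spread its outputs almost uniformly. In high dimension, such a model has little variance at coarse latent scales. A rotation or a small deformation of the latent space then decorrelates it from itself.

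The theorems of [1] are not contradicted when their hypothesis is read as attainment of the unconstrained minimum. Our results show that this hypothesis cannot be replaced by optimality within the model class and diversity of the features. Indeed, for fixed $E$ and large $\kappa$, our models have nonsingular feature covariance (Proposition 1).

The results are asymptotic. They concern the population loss and unrestricted encoders, and the constants deteriorate as $\tau\to0$. They therefore do not predict scores on a particular recording. Below the threshold we do not prove that the infimum is attained, and the statements cover exact minimizers whenever these exist. Consistency of *exact* minimizers for $E$ between $\kappa^{(d-1)/(d+2)}$ and $\kappa^{d/(d+2)}$ remains open.

## References

1. S. Schneider, J. H. Lee, M. W. Mathis. Learnable latent embeddings for joint behavioral and neural analysis. arXiv:2204.00673, 2022.
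2. G. Roeder, L. Metz, D. P. Kingma. On linear identifiability of learned representations. *ICML*, 2021.
3. R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.
4. B. M. G. Nielsen, E. Marconato, A. Dittadi, L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. *NeurIPS*, 2025.
5. N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.
6. J. Zaliaduonis, P. Putzky, T. Richter, S. Gatidis. The loss is not enough: sampling conditions and inductive bias in contrastive representation learning. arXiv:2606.04280, 2026.
7. T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
8. F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
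9. G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
10. D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28, 1974.
11. R. Zhao, Y. Chen, J. Zhang, Z. Zou, T. Che. Shared Gaussianization: what Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.
12. A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
13. P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? *ICML*, 2022.
14. A. Sengupta et al. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS*, 2018.
15. W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.* 17, 2008.

## Methods

### Notation and data generation

Let $\sigma$ and $\omega$ be the uniform probability measures on $\mathbb S^d\subset\mathbb R^{d+1}$ and $\mathbb S^{E-1}$. Unlabeled integrals and $L^2$ norms are taken under $\sigma$. Set

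$$\beta=1/\tau,\qquad M=\kappa^{1/(d+2)},\qquad\varepsilon=M^{-d}=M^2/\kappa .$$

Positive constants $c,C$ depend only on $d$ and $\tau$ unless stated otherwise, and never on $E$ or $\kappa$. Throughout, $E\ge3$ and $\kappa$ is sufficiently large in terms of the same parameters as the constants.

**Definition 1 (Data and models).** Reference and negative latents have law $\sigma$. Given a reference $u$, the positive latent has $\sigma$-density

$$p_\kappa(u,v)=c_\kappa e^{-\kappa|u-v|^2/2}\propto e^{\kappa u\cdot v},\qquad c_\kappa\asymp\kappa^{d/2}.$$

The signal is $g(u)$ for a continuous injective mixing function $g$. A unit-norm encoder $f$ gives the *model* $h=f\circ g$. We allow every measurable $h:\mathbb S^d\to\mathbb S^{E-1}$ and write $K_h(u,v)=h(u)\cdot h(v)$.

### Optimization

**Definition 2 (Population InfoNCE loss).**

$$\mathcal L(h)=-\beta\iint p_\kappa K_h+\int\log\left(\int e^{\beta K_h(u,v)}\,d\sigma(v)\right)d\sigma(u).$$

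A model is *$\eta$-optimal* if $\mathcal L(h)\le\inf\mathcal L+\eta\varepsilon$, with the infimum taken at the same $E$.

We split the loss into alignment and uniformity, following [7]. Let $\mu$ be the law of $h(u)$, and define

$$Z=\int e^{\beta x\cdot y}d\omega(y),\qquad k(x,y)=\frac{e^{\beta x\cdot y}}Z,\qquad F(x)=\int k(x,y)\,d\mu(y).$$

Then

$$\mathcal L(h)+\beta-\log Z=\beta A_\kappa(h)+U(h),\qquad A_\kappa(h)=\iint p_\kappa(1-K_h),\quad U(h)=\int\log F\,d\mu .$$

### Consistency of embeddings

**Definition 3 (Consistency).** Let $\Pi_h$ be the orthogonal projection in $L^2(\sigma)$ onto the span of the centered coordinates of $h$. Applying it coordinatewise, set

$$R^2(h,h')=\frac{\|\Pi_hh'\|^2}{\operatorname{Var}h'},\qquad\operatorname{Var}h'=\Big\|h'-\int h'\Big\|^2 .$$

This is the fraction of the variance of $h'$ explained by affine regression on $h$. Two animals are compared at equal values of the latent.

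## Supplementary Note

This note contains the proofs. Quoted results carry letters.

**Theorem A (Spherical harmonics [8, 9]).** The space $L^2(\sigma)$ is the orthogonal sum of the rotation-invariant spaces of harmonics of degree $\ell\ge0$. Their dimensions are $N_\ell\asymp(\ell+1)^{d-1}$. The projection $\Pi_\ell$ has kernel $N_\ell P_\ell(u\cdot v)$, where $P_\ell$ has the parity of $\ell$ and $|P_\ell|\le P_\ell(1)=1$. Moreover:

1. A continuous kernel $w(u\cdot v)$ acts in degree $\ell$ by the scalar $w_\ell=\int wP_\ell$. If it is positive semidefinite, then $w_\ell\ge0$ and $\sum_\ell N_\ell w_\ell=w(1)$.
2. The scalars of $p_\kappa$ are $\lambda_\ell=I_{\ell+(d-1)/2}(\kappa)/I_{(d-1)/2}(\kappa)$, where $I_\nu$ is the modified Bessel function.
3. For a uniformly random rotation $Q$ and $e,e'\in L^2(\sigma)$, we have $\mathbb E\langle e,e'\circ Q\rangle^2=\sum_\ell\|\Pi_\ell e\|^2\|\Pi_\ell e'\|^2/N_\ell$.
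4. For $\ell\ge1$ and $0<\vartheta\le\pi/2$, we have $|P_\ell(\cos\vartheta)|\le C(\ell\vartheta)^{-(d-1)/2}$.

**Theorem B (Amos [10], in weakened form).** For $\nu\ge0$ and $x>0$,

$$\frac{x}{x+2\nu+2}\le\frac{I_{\nu+1}(x)}{I_\nu(x)}\le\frac{x}{x+\nu+1/2}.$$

Multiplying $\ell$ consecutive ratios gives

$$\frac{\ell^2}{\ell^2+2\kappa}\le1-\lambda_\ell\le\min\left\{1,\frac{(d+1)\ell^2}{\kappa}\right\}.\tag{2}$$

Write $a_\ell(h)=\|\Pi_\ell h\|^2$. Then $\sum_\ell a_\ell=1$ and $A_\kappa(h)=\sum_\ell a_\ell(1-\lambda_\ell)$. In particular, (2) implies $A_{\kappa/2}(h)\le CA_\kappa(h)$.

### Nearly optimal models have almost uniform moments

Wang and Isola [7] showed that $\omega$ is the unique minimizer of the uniformity term. Zhao et al. [11] bound its excess from below for laws with density close to one. We need a bound that also holds for singular laws, with constants independent of $E$. Write $T_n(\nu)=\int x^{\otimes n}d\nu$, with the Euclidean norm on tensors.

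**Proposition 1.** *For every law $\mu$ on $\mathbb S^{E-1}$ we have $U\ge0$, with equality only at $\mu=\omega$. There is a probability measure $\nu$ such that*

$$e^{-2\beta}\nu\le\mu\le e^{2\beta}\nu,\qquad\|T_n(\nu)-T_n(\omega)\|^2\le C_nU\quad(n\ge1).$$

*The covariance matrix of $\mu$ has trace at least $e^{-2\beta}(1-CU)$. At most $CE^2U$ of its eigenvalues are below $e^{-2\beta}/(2E)$.*

*Proof.* Put $z=\int F^{-1}d\mu$ and $d\nu=d\mu/(zF)$. Any two values of $F$ have ratio at most $e^{2\beta}$, which gives the comparison of $\mu$ and $\nu$. Jensen's inequality gives $z\ge e^{-U}$. By $2/(F(x)F(y))\le F(x)^{-2}+F(y)^{-2}$ and the symmetry of $k$,

$$\iint k\,d\nu\,d\nu\le\frac1{z^2}\iint\frac{k(x,y)}{F(x)^2}\,d\mu(x)\,d\mu(y)=\frac1z\le e^U .$$

Rotation invariance gives $\langle T_n(\nu),T_n(\omega)\rangle=\|T_n(\omega)\|^2$. Expanding the exponential in $k$, the left side therefore equals

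$$1+\frac1Z\sum_{n\ge1}\frac{\beta^n}{n!}\|T_n(\nu)-T_n(\omega)\|^2 .$$

Thus $U\ge0$. The moment bounds follow because $1\le Z\le e^\beta$ and $U\le\beta$. If $U=0$, then $\nu$ has the moments of $\omega$ and Jensen's inequality is an equality. Hence $F$ is constant $\mu$-almost everywhere, and $\mu=\nu=\omega$.

The covariances satisfy $\Sigma_\mu\succeq e^{-2\beta}\Sigma_\nu$, because a variance is a minimum of mean squared deviations. The cases $n=1,2$ give $\operatorname{tr}\Sigma_\nu\ge1-CU$ and $\|\Sigma_\nu-I/E\|_F^2\le CU$. Both remaining claims follow. ∎

**Proposition 2.** *For every $E\ge3$, some model has $\beta A_\kappa+U\le C\varepsilon$. Consequently, every $\eta$-optimal model satisfies*

$$A_\kappa(h)+U(h)\le C(1+\eta)\varepsilon,\tag{3}$$

*and $\operatorname{Var}h\ge c$ once $\kappa$ is large in terms of $\eta$.*

*Proof.* Let $\varphi_u$ be the function $v\mapsto(1-M|u-v|)_+$, normalized in $L^2(\sigma)$. Put $\gamma(u,v)=\langle\varphi_u,\varphi_v\rangle\ge0$. Then $\gamma=0$ for $|u-v|\ge2/M$, and

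$$1-\gamma(u,v)=\tfrac12\|\varphi_u-\varphi_v\|^2\le CM^2|u-v|^2 .$$

Let $G$ consist of $E$ independent centered Gaussian fields with covariance $\gamma$. The last bound allows a continuous version. Set $h=G/|G|$, which is almost surely defined almost everywhere.

The vectors $G_\pm=(G(u)\pm G(v))/2$ are independent, with coordinate variances $(1\pm\gamma)/2$. The inequality $\big|x/|x|-y/|y|\big|\le2|x-y|/\max(|x|,|y|)$ gives

$$\mathbb E|h(u)-h(v)|^2\le16\,\mathbb E|G_-|^2\,\mathbb E|G_+|^{-2}=16\,\frac{1-\gamma}{1+\gamma}\,\frac E{E-2}\le CM^2|u-v|^2 .$$

Since $\iint p_\kappa|u-v|^2=2(1-\lambda_1)\le C/\kappa$, we obtain $\mathbb EA_\kappa\le C\varepsilon$.

For $|u-v|\ge2/M$, the outputs $h(u),h(v)$ are independent and uniform, so $\mathbb E\,k(h(u),h(v))=1$. The other pairs have measure at most $CM^{-d}$. Using $\log F\le F-1$ gives $\mathbb EU\le C\varepsilon$.

Some realization therefore satisfies the first claim. The rest follows from Proposition 1. ∎

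### Almost uniform models have little coarse structure

**Proposition 3.** *Let $h$ be a model. Let $q$ be a random probability density with respect to $\sigma$, with $q\le D$ and $\mathbb Eq\le2$. Put $m=\int hq$. For every integer $j\ge1$,*

$$\mathbb E|m|^2\le C_j\left(\frac{D^{1/j}}E+\big(D\,U(h)\big)^{1/(2j)}\right).$$

*In particular, for $L\ge1$,*

$$\sum_{\ell\le L}a_\ell(h)\le C_j\left(\frac{L^{d/j}}E+\big(L^dU(h)\big)^{1/(2j)}\right).\tag{4}$$

*Proof.* Define

$$X=\mathbb E|m|^{2j},\qquad W=\mathbb E\,m^{\otimes2j},\qquad Y=\mathbb E\int(m\cdot h)^{2j}=\langle T_{2j}(\mu),W\rangle .$$

Jensen's inequality gives $|m|^{4j}\le\int(m\cdot h)^{2j}q$, so $X^2\le DY$. For an independent copy $(q',m')$, it also gives

$$\|W\|^2=\mathbb E(m\cdot m')^{2j}\le\mathbb E\int(m\cdot h)^{2j}q'\le2Y .$$

The uniform law satisfies $\int(m\cdot x)^{2j}d\omega\le(2j-1)!!\,|m|^{2j}E^{-j}$. By Proposition 1,

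$$Y\le e^{2\beta}\langle T_{2j}(\nu),W\rangle\le C_j\big(E^{-j}X+\sqrt{UY}\big).$$

Hence $Y\le C_j(E^{-j}X+U)$. Combined with $X^2\le DY$, this gives $X\le C_j(DE^{-j}+\sqrt{DU})$. The first claim follows from $\mathbb E|m|^2\le X^{1/j}$.

For (4), take $q=p_{\kappa'}(u,\cdot)$ with $u$ uniform and $\kappa'=2(d+1)L^2$. We may take $D=CL^d$, and (2) gives

$$\mathbb E|m|^2=\sum_\ell\lambda_\ell(\kappa')^2a_\ell\ge\tfrac14\sum_{\ell\le L}a_\ell .\qquad∎$$

### Consistency fails below the threshold

Measure-preserving maps are a classical source of non-identifiability [12]. The maps used here must also nearly preserve the positive-pair distribution.

**Proposition 4 (Dimension lower bound).** *For every $d\ge1$, $\tau>0$ and $\delta\in(0,1)$, there are $E_0$, $c_0>0$ and $\theta\in(0,\delta]$ with the following property. If $E_0\le E\le c_0/\varepsilon$, then for every $\theta$-optimal model $h$ there is a $\delta$-optimal model $h'$ with $R^2(h,h')\le\delta$.*

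*Proof.* Fix $\theta\le1/4$ and a $\theta$-optimal $h$. We construct a random map $\Phi:\mathbb S^d\to\mathbb S^d$ satisfying

$$\mathbb E\,\mathcal L(h\circ\Phi)\le\mathcal L(h)+C\theta\varepsilon,\qquad\mathbb E\|\Pi_h(h\circ\Phi)\|^2\le C\theta,\tag{5}$$

with $C$ independent of $\theta$. This suffices. The two nonnegative quantities $(\mathcal L(h\circ\Phi)-\inf\mathcal L)/\varepsilon$ and $\|\Pi_h(h\circ\Phi)\|^2$ then have sum at most $C\theta$ for some realization. Its variance is at least $c$ by Proposition 2, and we take $\theta$ small.

Below, an amplitude $s$ is chosen small in terms of $\theta$. Then $E_0$ is chosen large and $c_0$ small. Taking $c_0$ small forces $\kappa$ to be large.

*Step 1: independent local displacements decorrelate.* Suppose that:

- The restrictions of $\Phi$ to certain disjoint cells, each of measure at most $b$, are independent.
- $\mathbb E\,\Phi_*\sigma=\sigma$.
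- The union of the cells contains a fixed set $\Omega$ of measure at least $1-\theta$, and $\Phi(u)$ has density at most $D$ for each $u\in\Omega$.

Write $m(u)=\mathbb E\,h(\Phi u)$ and $\Gamma=h\circ\Phi-m$. Split $h\circ\Phi$ into its part outside $\Omega$, the part $1_\Omega m$, and the part $1_\Omega\Gamma$.

The first has squared norm at most $\theta$. For the second, apply Proposition 3 with $j=3$, taking $q$ to be the density of $\Phi(u)$ for a uniformly chosen $u\in\Omega$. For the third, let $e$ be a unit vector in $L^2(\sigma)$ and let $\Omega_i$ be the part of $\Omega$ in cell $i$. Independence and Cauchy–Schwarz give

$$\mathbb E\Big|\int_\Omega e\,\Gamma\Big|^2=\sum_i\mathbb E\Big|\int_{\Omega_i}e\,\Gamma\Big|^2\le\sum_i\int_{\Omega_i}e^2\int_{\Omega_i}\mathbb E|\Gamma|^2\le b .$$

Since $\Pi_h$ has rank at most $E$ and $U(h)\le C\varepsilon$, we conclude that

$$\mathbb E\|\Pi_h(h\circ\Phi)\|^2\le C\left(\theta+Eb+\frac{D^{1/3}}E+(D\varepsilon)^{1/6}\right).\tag{6}$$

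*Step 2: a random deformation.* The azimuthal equal-area chart maps the sphere minus a point smoothly onto a Euclidean ball of volume one. It carries $\sigma$ to Lebesgue measure. Fix a closed concentric ball of volume $1-\theta/3$. The cells are the cubes of a grid of side $r\le1$ that lie inside it. For $r\le r_0(\theta)$, their total volume is at least $1-2\theta/3$.

Fix a smooth function $\chi$ with compact support in $(0,1)^d$, equal to one near a closed subcube of volume $1-\theta/3$. For $\xi\in[-s,s]^d$, define a map $\psi_\xi$ of the unit cube as follows. If $d=1$, set $\psi_\xi(x)=x+\xi\chi(x)$. If $d\ge2$, take the time-one flow of

$$V_i(x)=\frac1{d-1}\sum_{j=1}^d\partial_j\big[\chi(x)(\xi_ix_j-\xi_jx_i)\big].$$

This field is divergence-free by antisymmetry, and it equals $\xi$ near the subcube.

For small $s$, the map $\psi_\xi$ is a diffeomorphism within $C_\theta s$ of the identity in $C^1$. It is the identity near the boundary, and $\psi_\xi^{-1}(x)=x-\xi$ on the subcube.

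Place a rescaled copy in each cell, with independent uniform $\xi$, and extend by the identity. Call the resulting map of the sphere $\Psi$, and set $\Phi=\Psi^{-1}$. Then $\Phi_*\sigma=J\sigma$, where $J$ is the Jacobian of $\Psi$. We have $J=1$ for $d\ge2$, and $\mathbb EJ=1$ for $d=1$. Step 1 applies with $\Omega$ the union of the subcubes and

$$b=r^d,\qquad D=(2sr)^{-d}.$$

*Step 3: the cost in loss.* Rescaling by $r\le1$ does not increase the $C^1$ distance to the identity. The chart and its inverse have bounded first and second derivatives on the fixed compact set. So, for $s$ small in terms of $\theta$ alone,

$$|\Psi u-\Psi v|^2\ge(1-\theta)|u-v|^2,\qquad|J-1|\le C_\theta s\le\theta .$$

For $x\ge0$ and $\theta\le1/4$, we have $e^{-(1-\theta)x}\le e^{-x}+\theta xe^{-3x/4}\le e^{-x}+2\theta e^{-x/2}$. It follows that

$$p_\kappa(\Psi u,\Psi v)\le p_\kappa(u,v)+C\theta\,p_{\kappa/2}(u,v).$$

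Changing variables and using (2) and (3),

$$A_\kappa(h\circ\Phi)\le(1+\theta)^2\big(A_\kappa(h)+C\theta A_{\kappa/2}(h)\big)\le A_\kappa(h)+C\theta\varepsilon .$$

For $d\ge2$, the uniformity term is unchanged. For $d=1$, put $F_J(u)=\int k(h(u),h(v))J(v)\,d\sigma(v)$, so that $U(h\circ\Phi)=\int J\log F_J$. From $\log F_J\le\log F_1+(F_J-F_1)/F_1$ and $\mathbb EJ=1$, we get

$$\mathbb E\,U(h\circ\Phi)-U(h)\le\iint\operatorname{Cov}\big(J(u),J(v)\big)\frac{k(h(u),h(v))}{F_1(u)}\le C_\theta s^2r.\tag{7}$$

The last step uses $k/F_1\le e^{2\beta}$ and the fact that the covariance vanishes unless $u$ and $v$ share a cell.

*Step 4: choice of scale.* There are three cases.

If $d\ge2$, take $r^d=\theta/E$. Then $Eb=\theta$ and $D=C_{\theta,s}E$. The last two terms in (6) are at most $C_{\theta,s}(E_0^{-2/3}+c_0^{1/6})\le\theta$, which proves (5).

If $d=1$ and $E\ge\kappa^{1/7}$, take $r=\varepsilon/(\theta^6s)$, where $\varepsilon=\kappa^{-1/3}$. The bound (7) is at most $\theta\varepsilon$ for small $s$. Also $D=\theta^6/(2\varepsilon)$, so

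$$(D\varepsilon)^{1/6}\le\theta,\qquad D^{1/3}/E\le\kappa^{1/9-1/7}\le\theta,\qquad Eb\le c_0/(\theta^6s)\le\theta .$$

This proves (5).

If $d=1$ and $E<\kappa^{1/7}$, we use a different map. Divide the circle into $n=\lceil E/\theta\rceil$ equal arcs. Let $\Phi$ shift each arc cyclically within itself by an independent uniform amount. This preserves $\sigma$, and hence $U$. Step 1 applies with $b=1/n$ and $D=n$, and bounds (6) by $C\theta$ as in the first case.

This map is a rotation on each of at most $2n$ pieces, whose images are disjoint. Pairs within a common piece therefore contribute at most $A_\kappa(h)$ to $A_\kappa(h\circ\Phi)$. For any other pair, the shorter arc between the two points contains a cut. Under $p_\kappa$, this has probability at most $C\kappa^{-1/2}$ per cut. The additional cost is at most

$$Cn\kappa^{-1/2}\le C_\theta\kappa^{-5/14}\le\theta\kappa^{-1/3}.$$

This proves (5) in the last case. ∎

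### The dimension lower bound is tight

The converse starts from convexity in the Gram kernel, a standard tool for contrastive losses [13] and for symmetric embedding problems [14]. To match Proposition 4, we need control of $R^2$ at tolerance $\eta\varepsilon$.

**Proposition 5.** *If $E\ge C/\varepsilon$ and $0\le\eta\le1$, any two $\eta$-optimal models satisfy $R^2(h,h')\ge1-C\sqrt\eta$.*

*Proof.* Let $L=\lceil C_0M\rceil$, with $C_0\ge1$ chosen below, and put $n=\sum_{\ell\le L}N_\ell$. Consider kernels $\sum_{\ell\le L}a_\ell P_\ell(u\cdot v)$ with $a$ in the probability simplex. When $E\ge n$, each is the kernel of a model whose coordinates are orthonormal harmonics scaled by $\sqrt{a_\ell/N_\ell}$. Let $h_*$, with kernel $K_*$, minimize the loss in this compact family.

Put $w=e^{\beta K_*}/\int e^{\beta K_*}$. This kernel is positive semidefinite by the Schur product theorem. Its denominator is at least one by Jensen's inequality. Hence $w_\ell\ge0$ and $\sum_\ell N_\ell w_\ell\le e^\beta$.

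The derivative of the loss in $a_\ell$ is $\beta(w_\ell-\lambda_\ell)$. Optimality gives a number $\gamma$ such that

$$\zeta_\ell:=w_\ell-\lambda_\ell+\gamma\ge0\quad(\ell\le L),$$

with equality whenever $a_\ell(h_*)>0$.

Since $\sum_{\ell\le M}N_\ell\ge c/\varepsilon$, some $\ell\le M$ has $w_\ell\le C\varepsilon$. By (2), $\gamma\ge1-C_1\varepsilon$, with $C_1$ independent of $C_0$. Choose $C_0^2=3(C_1+1)$, so that $n\le C/\varepsilon$. For large $\kappa$ we have $L^2\le\kappa$, and (2) gives

$$\zeta_\ell\ge\frac{L^2}{3\kappa}-C_1\varepsilon\ge\varepsilon\quad(\ell>L).$$

Now take any model $h$. Put $H=K_h-K_*$ and expand the loss along $K_*+tH$, for $0\le t\le1$. The first derivative at zero is $\beta\sum_\ell\zeta_\ell a_\ell(h)$. The second derivative is $\beta^2$ times the average variance of $H(u,\cdot)$ under a probability density that is at least $e^{-2\beta}$.

Let $\mathcal C_h$ be the integral operator of the centered model's kernel. Then

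$$\int\operatorname{Var}_\sigma H(u,\cdot)\,d\sigma(u)=\|H(I-\Pi_0)\|_{\rm HS}^2\ge\|\mathcal C_h-\mathcal C_{h_*}\|_{\rm HS}^2 .$$

Taylor's theorem gives

$$\mathcal L(h)-\mathcal L(h_*)\ge\beta\varepsilon\sum_{\ell>L}a_\ell(h)+c\,\|\mathcal C_h-\mathcal C_{h_*}\|_{\rm HS}^2 .$$

For two $\eta$-optimal models, it follows that $\|\mathcal C_{h'}-\mathcal C_h\|_{\rm HS}\le C\sqrt{\eta\varepsilon}$ and $\sum_{\ell>L}a_\ell(h')\le\eta/\beta$.

Let $\tilde h'=h'-\int h'$, $\Pi^\perp=I-\Pi_h$ and $\Pi_{\le L}=\sum_{\ell\le L}\Pi_\ell$. Because $\Pi^\perp\mathcal C_h=0$, the regression residual is

$$\begin{aligned}\|\Pi^\perp\tilde h'\|^2&=\operatorname{tr}\big(\Pi^\perp(\mathcal C_{h'}-\mathcal C_h)\Pi_{\le L}\big)+\big\langle\Pi^\perp\tilde h',(I-\Pi_{\le L})\tilde h'\big\rangle\\&\le C\sqrt{n\eta\varepsilon}+\sqrt{\eta/\beta}\le C\sqrt\eta .\end{aligned}$$

Divide by $\operatorname{Var}h'\ge c$. ∎

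### Models with equal loss can be almost uncorrelated

Rotating the latent leaves the loss unchanged. We show that it typically destroys linear agreement. As for quasirandom groups [15], the decorrelation comes from representations of large dimension. From here on, constants may also depend on a fixed $\eta\ge0$.

**Proposition 6.** *Let $d\ge2$, and let $h,h'$ be $\eta$-optimal. For a uniformly random rotation $Q$,*

$$\mathbb E\,R^2(h,h'\circ Q)\le\frac CE+C\left(\frac E{M^{d-1}}\right)^{1/10}.$$

*Proof.* We may assume $E\le M^{d-1}$. Put $t_\ell=\operatorname{tr}(\Pi_h\Pi_\ell)$, so that $t_\ell\le N_\ell$ and $\sum_\ell t_\ell\le E$. Theorem A(3) gives

$$\mathbb E\|\Pi_h(h'\circ Q)\|^2=\sum_{\ell\ge1}\frac{a_\ell(h')\,t_\ell}{N_\ell}.\tag{8}$$

The normalized principal components of $h$ form an orthonormal basis of the range of $\Pi_h$. Those with variance at least $e^{-2\beta}/(2E)$ contribute at most $CEa_\ell(h)$ to $t_\ell$. The others contribute some $t'_\ell\le N_\ell$, where $\sum_\ell t'_\ell\le CE^2\varepsilon$ by Proposition 1 and (3).

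Let $b_\ell=a_\ell(h)+a_\ell(h')$. Since $b_\ell t'_\ell/N_\ell\le Eb_\ell^2/N_\ell+t'_\ell/E$, the sum (8) is at most

$$C\sum_{\ell\ge1}\min\{b_\ell,\;Eb_\ell^2/N_\ell\}+CE\varepsilon .$$

Consider the block $2^i\le\ell<2^{i+1}$, and put $n_i=2^{i(d-1)}$. By (3) and (4) with $j=5$, the sum of $b_\ell$ over this block is at most $C\max(x_i,y_i)$, where

$$x_i=2^{id/5}/E,\qquad y_i=(2^i/M)^{d/10}.$$

The block therefore contributes at most

$$C\,Ex_i^2/n_i+C\min\{y_i,\;Ey_i^2/n_i\}.$$

The first terms sum to at most $C/E$, because $2d/5<d-1$.

For the second terms, set $y=(E^{1/(d-1)}/M)^{d/10}\le1$. The terms $y_i$ with $n_i\le E$ sum to at most $Cy$. The terms $Ey_i^2/n_i$ with $n_i>E$ decrease geometrically and sum to at most $Cy^2$.

Both $y$ and $E\varepsilon$ are at most $(E/M^{d-1})^{1/10}$. Dividing by $\operatorname{Var}h'\ge c$ completes the proof. ∎

**Proposition 7 (Ring latents).** *Let $d=1$ and fix $E\ge3$. As $\kappa\to\infty$, uniformly over $\eta$-optimal $h,h'$,*

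$$\mathbb E\,R^2(h,h'\circ Q)\le\rho_E+o(1),\qquad\rho_E=\frac E2\left(\int\sqrt{x_1^2+x_2^2}\,d\omega\right)^2<1 .$$

*Here $\rho_3=3\pi^2/32$, and $\rho_E\to\pi/4$ as $E\to\infty$.*

*Proof.* The functional $U$ is weakly continuous on the compact set of laws on $\mathbb S^{E-1}$, and vanishes only at $\omega$. By (3), the law of $h'$ tends to $\omega$ in the 1-Wasserstein distance, uniformly over $\eta$-optimal models. In particular, $\operatorname{Var}h'\to1$.

For $\ell\ge1$, write $\Pi_\ell h'(\vartheta)=B(\cos\ell\vartheta,\sin\ell\vartheta)^\top$. Then $a_\ell(h')=\|B\|_F^2/2$, and

$$a_\ell(h')=\int h'\cdot\Pi_\ell h'\le\int|B^\top h'|\le\int|B^\top x|\,d\omega+o(1)\|B\|_F .$$

Average the last integral over an exchange of the two singular values of $B$. By concavity of the square root, it is at most $\sqrt{a_\ell(h')}\int\sqrt{x_1^2+x_2^2}\,d\omega$. Hence $a_\ell(h')\le2\rho_E/E+o(1)$, uniformly in $\ell$. Insert this in (8), which also holds for $d=1$, with $N_\ell=2$.

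Strict Cauchy–Schwarz gives $\rho_E<1$. For $E=3$, the integral defining $\rho_E$ equals $\pi/4$. In general it equals $\sqrt{\pi/2}/\mathbb E|G|$ for a standard Gaussian $G\in\mathbb R^E$, which gives the limit. ∎

**Corollary 1 (Separate training).** *Consider a possibly randomized procedure that receives the joint law of one animal's reference, positive and negative signals. Suppose it returns an $\eta$-optimal model almost surely. For every mixing function $g$, there is a rotation $Q$ such that independent runs on animals with mixing functions $g$ and $g\circ Q$ have expected consistency at most:*

- *the bound (1), if $d\ge2$;*
- *$\rho_E+o(1)$, if $d=1$ and $E$ is fixed.*

*Proof.* The two animals have the same signal law for every $Q$. The returned encoders $f,f'$ therefore have a joint law that does not depend on $Q$. Their models are $h=f\circ g$ and $h'\circ Q$, where $h'=f'\circ g$. Apply Proposition 6 or 7 conditionally on $f,f'$, and average. Some $Q$ gives at most the average value. ∎

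**Proposition 8 (The range of Proposition 6 is tight).** *Let $d\ge3$. There are a dimension $E\asymp M^{d-1}$ and a $C$-optimal model $h$, with $C=C(d,\tau)$, such that $R^2(h,h\circ Q)=1$ for every rotation $Q$.*

*Proof.* Choose an odd $\ell\in[M,3M]$ and put $E=N_\ell$. Let $h$ be an orthonormal basis of the harmonics of degree $\ell$, divided by $\sqrt E$. Its span is rotation-invariant, which gives $R^2=1$. Its kernel is $P_\ell$, and $A_\kappa(h)\le C\varepsilon$ by (2).

The odd moments of $P_\ell$ vanish, and $\int P_\ell^2=1/E$. Theorem A(4) gives $\int P_\ell^4\le C\ell^{-d}$, since $2(d-1)>d$. Thus

$$\int e^{\beta P_\ell}\le1+\frac{\beta^2}{2E}+C\varepsilon\le Z+C\varepsilon ,$$

so $U(h)\le C\varepsilon$. Every model has $\beta A_\kappa+U\ge0$, so $h$ is $C$-optimal. ∎

### Jointly trained models are consistent

We use the population form of multi-session sampling from [1], for two animals with the latent as their common label. Latents are drawn as in Definition 1. Each reference, positive and negative sample is then assigned independently and uniformly to one animal, and embedded by that animal's model.

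**Proposition 9.** *For every $d\ge1$ and $E\ge3$, a pair $(h_1,h_2)$ within $\eta\varepsilon$ of the optimal joint loss satisfies $R^2(h_1,h_2)\ge1-C\varepsilon$.*

*Proof.* Let $\bar h=(h_1+h_2)/2$, and let $\bar\mu$ be the equal mixture of the two output laws. Up to the same additive constant as before, the joint loss is

$$\beta\Big(1-\sum_\ell\lambda_\ell\|\Pi_\ell\bar h\|^2\Big)+U(\bar\mu)\ \ge\ \frac\beta4\|h_1-h_2\|^2+U(\bar\mu).$$

Using the model of Proposition 2 for both animals shows that the infimum of the left side is at most $C\varepsilon$. Hence $\|h_1-h_2\|^2$ and $U(\bar\mu)$ are both at most $C\varepsilon$.

By Proposition 1, the variance of $\bar\mu$ is at least $c$. It is also at most $\frac32\operatorname{Var}h_2+\|h_1-h_2\|^2$, so $\operatorname{Var}h_2$ is bounded below by a positive constant. Taking the identity as the regression map gives

$$1-R^2(h_1,h_2)\le\frac{\|h_1-h_2\|^2}{\operatorname{Var}h_2}\le C\varepsilon .\qquad∎$$
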